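\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hS}{\hat{\mathbf{S}}}
\newcommand{\hU}{\hat{\mathbf{U}}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Asymptotic Optimality of Superimposed
  Coded and Uncoded Gaussian Transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
  We give a short, self-contained proof of a theorem of Bross,
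  Lapidoth, and Tinguely: a memoryless Gaussian source can be sent
  over the average-power limited Gaussian channel with asymptotically
  minimal mean squared error by superimposing the source sequence on
  its vector-quantized version, for any fixed quantizer rate below
  capacity. The proof requires of the quantizer only that its
  distortion approach the distortion-rate bound. It thus extends the
  theorem from random spherical codebooks to all such quantizers,
  provided that the superposition coefficients are backed off from
  their nominal values by an amount that vanishes slowly enough. The
  idea is that the rescaled channel output is nearly a second sample
  of the source around the same codeword. The rate-distortion converse
  then replaces the analysis of the probability of a decoding error.
\end{abstract}

\section{Introduction}

When a memoryless Gaussian source is sent over an additive white
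Gaussian noise channel at one channel use per source symbol, the least
mean squared error can be approached by separate source and channel
coding \cite{shannon59} and is attained by uncoded transmission
\cite{goblick65}. Bross, Lapidoth, and Tinguely \cite{BLT} connected
these two solutions by a family of asymptotically optimal schemes.
Their transmitter sends a linear combination of the source sequence
and its quantization. Their receiver guesses the quantizer's codeword
and then forms a linear estimate of the source. Here we shall prove
their result by comparing the channel output with the source. Both are
nearly the transmitted codeword plus white Gaussian noise and, after
scaling, the two noises have the same variance. If some other codeword
fitted the output markedly better than the transmitted one, then the
codebook would also fit the source better than the distortion-rate
function allows.

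The obstacle to the usual random coding argument is that the
transmitted index depends on the whole codebook. In \cite{BLT} the
analysis is only outlined. Lapidoth and Tinguely \cite{LT} treat the
dependence geometrically, in a multiple-access setting. Minero, Lim,
and Kim \cite[Lemma~1]{MLK} treat it for finite alphabets and joint
typicality coding by bounding the conditional law of the unselected
codewords; the Gaussian case then requires a discretization. (See also
\cite{WNC} for extensions to side information.) The likelihood encoder
\cite{SCP} and the Poisson matching lemma \cite{LA}, \cite{LL} are
general tools for circumventing such dependence, but they call for
encoders tailored to the analysis. All these approaches bound the
error probability of a random code. In our argument the dependence
never arises, because the codebook may be fixed. The proof of
Theorem~\ref{thm:main} uses no typical sets, no union bound, and no
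error events. Random coding enters only afterwards, when we check that
the quantizer of \cite{BLT} qualifies.

Our one lemma is not new in substance. It is Talagrand's
transportation inequality \cite{talagrand96} applied to the
quantization error. We include its proof, which follows Talagrand's in
using the coordinatewise monotone map \cite{rosenblatt52}; see
\cite{rioul17} for a similar use of this map with differential
entropy. That good source codes imitate the backward test channel in
relative entropy is shown in \cite{KV}. Closest to our use of the
lemma are the works of Kipnis, Rini, and Goldsmith \cite{KRG} and of
Kipnis and Reeves \cite{KR}, who use transportation bounds to analyze
Lipschitz estimators acting on compressed data. What we add is the
comparison between the output and the source, and a convexity step
that makes it control the discontinuous nearest-codeword decoder.

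\section{Some Definitions}

For a vector $\bx\in\Reals^n$ and a random vector $\bX$ we write
\begin{equation*}
  |\bx|^2=\frac1n\sum_{i=1}^n x_i^2, \qquad \|\bX\|^2=\E\,|\bX|^2 .
\end{equation*}
Both $|\cdot|$ and $\|\cdot\|$ satisfy the triangle inequality.

The source sequence $\bS$ has $n$ IID $\mathcal{N}(0,\sigma^2)$
components. The channel output is $\bY=\bX+\bZ$, where $\bZ$ has IID
$\mathcal{N}(0,N)$ components and is independent of everything at the
transmitter. The input is subject to the constraint $\|\bX\|^2\le P$.
Here $\sigma^2$, $N$, and $P$ are positive. The capacity and the least
achievable distortion are
\begin{equation*}
  C=\frac12\log_2\Bigl(1+\frac PN\Bigr),\qquad
  D^*=\frac{\sigma^2N}{P+N}.
\end{equation*}
A sequence of schemes with reconstructions $\hS$ is
\emph{asymptotically optimal} if it meets the power constraint and
$\|\bS-\hS\|^2\to D^*$ as $n\to\infty$. It suffices to define the
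schemes and to check the constraint for large $n$, since for the
remaining $n$ one can send zero.

Fix a rate $0<\rho<C$ and let
\begin{equation*}
  \Delta=\sigma^2 2^{-2\rho}.
\end{equation*}
A \emph{rate-$\rho$ quantizer} consists of a codebook
$\cC\subset\Reals^n$ of at most $2^{n\rho}$ points and a rule that
assigns to $\bS$ a codeword $\bU\in\cC$. The rule may be randomized,
and the codebook may be drawn at random independently of $\bS$.
Expectations then include this randomness. The quantizer's distortion
is at least $\Delta$ (see Lemma~\ref{lem:gauss}), so we can write it
as
\begin{equation*}
  \|\bS-\bU\|^2=\Delta+\delta^2,\qquad \delta\ge0 .
\end{equation*}

Given a quantizer and a back-off $0<\eps<1-2^{\rho-C}$, let
\begin{equation*}
  \gamma=\sqrt{\frac{P+N}{\sigma^2}},\qquad
  \alpha=\sqrt{(1-\eps)^2\gamma^2-\frac N\Delta},
\end{equation*}
and $\beta=\gamma-\alpha$. The upper bound on $\eps$ makes $\alpha$
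real and positive. The \emph{superposition scheme} is
\begin{align}
  \bX&=\alpha\bS+\beta\bU, \label{eq:enc}\\
  \hU&=\arg\min_{\bu\in\cC}\,|\bY/\gamma-\bu|, \label{eq:dec}\\
  \hS&=\hU+\kappa(\bY-\gamma\hU),\qquad
  \kappa=\frac{\alpha\Delta}{\alpha^2\Delta+N}, \label{eq:est}
\end{align}
with ties broken arbitrarily. For $\eps=0$ the coefficients are
exactly those of \cite{BLT}, where the back-off is left implicit. When
the codewords lie on a centered sphere, \eqref{eq:dec} is the minimum
angle decoder used there.

\begin{theorem}\label{thm:main}
  Let $0<\rho<C$. Consider any sequence of rate-$\rho$ quantizers with
  $\delta_n\to0$, and any back-offs $\eps_n>0$ with $\eps_n\to0$ and
  $\delta_n/\eps_n\to0$. Then the superposition schemes are
  asymptotically optimal, and $\|\bU-\hU\|\to0$.
\end{theorem}

One may take, for example, $\eps_n=\sqrt{\delta_n}+1/n$. We prove the
theorem in Section~\ref{sec:proof} and specialize it to the quantizer
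of \cite{BLT} in Section~\ref{sec:sphere}.

\section{The Proposed Proof}\label{sec:proof}

We follow the signal from the quantizer to the reconstruction. We drop
the subscript $n$ and denote the quantization error by $\bV=\bS-\bU$.

\subsection{The quantizer}

The error of a nearly optimal quantizer is nearly white Gaussian
noise that is independent of the codeword.

\begin{lemma}\label{lem:gauss}
  For every rate-$\rho$ quantizer of finite distortion there is a
  function $\bW$ of $(\cC,\bU,\bS)$ that has IID
  $\mathcal{N}(0,\Delta)$ components, is independent of $(\cC,\bU)$,
  and satisfies
  \begin{equation*}
    \|\bV-\bW\|^2\le\|\bV\|^2-\Delta .
  \end{equation*}
  In particular, $\|\bV\|^2\ge\Delta$.
\end{lemma}

\begin{IEEEproof}
  Given $\cC$, the codeword $\bU$ takes at most $2^{n\rho}$ values.
  Hence $\bV$ has a conditional density given $(\cC,\bU)$, and, in
  nats,
  \begin{equation}\label{eq:entropy}
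    h(\bV|\cC,\bU)\ge h(\bS)-n\rho\ln2=\frac n2\ln(2\pi e\Delta).
  \end{equation}
  Let $\E_i$ denote expectation given $(\cC,\bU,V_1,\ldots,V_{i-1})$,
  and let $F_i$ and $f_i$ be the distribution function and density of
  $V_i$ under this conditioning. Let $\Phi$ and $\varphi$ be those of
  $\mathcal{N}(0,\Delta)$. Set
  \begin{equation*}
    W_i=g_i(V_i),\qquad g_i=\Phi^{-1}\circ F_i .
  \end{equation*}
  The conditional law of $W_i$ is always $\mathcal{N}(0,\Delta)$, so
  $\bW$ has the required law and is independent of $(\cC,\bU)$.

  The events $\{V_i>v\}$ and $\{W_i>g_i(v)\}$ agree almost surely, so
  $\E_i[W_i\,1\{V_i>v\}]=\Delta\,\varphi(g_i(v))$. Integrating over
  $v$, and using $V_i=\int(1\{V_i>v\}-1\{0>v\})\,dv$ and
  $\E_i[W_i]=0$, we obtain
  \begin{equation*}
    \E_i[V_iW_i]=\Delta\int\varphi(g_i(v))\,dv
    \ge\Delta\,\E_i\biggl[\frac{\varphi(W_i)}{f_i(V_i)}\biggr],
  \end{equation*}
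  where the last step restricts the integral to $\{f_i>0\}$. By
  Jensen's inequality, the chain rule, and \eqref{eq:entropy},
  \begin{equation*}
    \frac1n\sum_{i=1}^n\E[V_iW_i]
    \ge\Delta\exp\frac{h(\bV|\cC,\bU)-h(\bW)}{n}\ge\Delta .
  \end{equation*}
  Thus $\|\bV-\bW\|^2\le\|\bV\|^2-2\Delta+\Delta$.
\end{IEEEproof}

\subsection{The channel output}

Since $\bY=\gamma\bU+\alpha\bV+\bZ$, we have
\begin{equation}\label{eq:T}
  \frac{\bY}{\gamma}=\eps\bU+(1-\eps)\bT,\qquad
  \bT\triangleq\bU+\frac{\alpha\bV+\bZ}{(1-\eps)\gamma}.
\end{equation}
Our choice of $\alpha$ means that
\begin{equation}\label{eq:match}
  \alpha^2\Delta+N=(1-\eps)^2\gamma^2\Delta .
\end{equation}
Therefore the vector
\begin{equation*}
  \bW'\triangleq\frac{\alpha\bW+\bZ}{(1-\eps)\gamma},
\end{equation*}
like $\bW$, has IID $\mathcal{N}(0,\Delta)$ components and is
independent of $(\cC,\bU)$. By Lemma~\ref{lem:gauss}, and because
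$\alpha\le(1-\eps)\gamma$,
\begin{equation}\label{eq:twins}
  \|\bS-(\bU+\bW)\|\le\delta,\qquad \|\bT-(\bU+\bW')\|\le\delta .
\end{equation}
In this sense $\bT$ is a second sample of the source.

This already settles the power. We have
$\|\bU\|^2+\Delta=\|\bU+\bW\|^2\le(\sigma+\delta)^2$, so
\begin{equation*}
  \|\bU+(1-\eps)\bW'\|^2\le(\sigma+\delta)^2-\eps\Delta .
\end{equation*}
By \eqref{eq:T} and \eqref{eq:twins}, the vector on the left is within
$\delta$ of $\bY/\gamma$ in the norm $\|\cdot\|$. As
$\gamma^2\sigma^2=P+N$, we get
\begin{equation}\label{eq:power}
  \|\bX\|^2=\|\bY\|^2-N\le P-\eps\gamma^2\Delta+O(\delta).
\end{equation}
This is below $P$ for large $n$, because $\delta/\eps\to0$.

\subsection{The first phase of the reconstruction}

Let $d(\bx)=\min_{\bu\in\cC}|\bx-\bu|$. This function is
$1$-Lipschitz, and $\|d(\bS)\|\ge\sqrt\Delta$ by Lemma~\ref{lem:gauss}
applied to the nearest-codeword rule. Since $(\cC,\bU,\bW)$ and
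$(\cC,\bU,\bW')$ have the same law, \eqref{eq:twins} gives
\begin{align}
  \|\bT-\hU\|\ge\|d(\bT)\|
  &\ge\|d(\bU+\bW')\|-\delta \nonumber\\
  &=\|d(\bU+\bW)\|-\delta \nonumber\\
  &\ge\|d(\bS)\|-2\delta\ \ge\ \sqrt\Delta-2\delta . \label{eq:nofit}
\end{align}
On the other hand, $\|\bT-\bU\|\le\sqrt\Delta+\delta$ by
\eqref{eq:twins}. So $\bU$ fits $\bT$ almost as well as any codeword
does.

The back-off decides this near tie in favor of $\bU$. By \eqref{eq:T},
the decoding metric $|\bY/\gamma-\bu|^2$ equals
\begin{equation*}
  \eps|\bU-\bu|^2+(1-\eps)|\bT-\bu|^2
\end{equation*}
up to a term that does not depend on $\bu$. Comparing the minimizer
$\bu=\hU$ with $\bu=\bU$ yields
\begin{equation*}
  \eps|\bU-\hU|^2\le(1-\eps)\bigl(|\bT-\bU|^2-|\bT-\hU|^2\bigr).
\end{equation*}
Take expectations and use \eqref{eq:nofit}. Once
$2\delta\le\sqrt\Delta$,
\begin{equation*}
  \eps\|\bU-\hU\|^2\le(\sqrt\Delta+\delta)^2-(\sqrt\Delta-2\delta)^2
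  \le6\delta\sqrt\Delta .
\end{equation*}
Since $\delta/\eps\to0$, it follows that $\|\bU-\hU\|\to0$.

\subsection{The second phase of the reconstruction}

Substituting $\bY=\gamma\bU+\alpha\bV+\bZ$ in \eqref{eq:est} gives
\begin{equation*}
  \bS-\hS=\bigl[(1-\kappa\alpha)\bV-\kappa\bZ\bigr]
  +(1-\kappa\gamma)(\bU-\hU).
\end{equation*}
The last term tends to zero in norm, because $\kappa$ is bounded.
Since $\bZ$ is independent of $\bV$, the squared norm of the bracket
is
\begin{equation*}
  (1-\kappa\alpha)^2(\Delta+\delta^2)+\kappa^2N
  =\frac{\Delta N}{\alpha^2\Delta+N}+O(\delta^2).
\end{equation*}
By \eqref{eq:match} the fraction equals $D^*/(1-\eps)^2$. Hence
$\|\bS-\hS\|^2\to D^*$, and Theorem~\ref{thm:main} is proved.
\hfill$\blacksquare$

\section{The Random Spherical Quantizer}\label{sec:sphere}

Let $r=\sqrt{1-2^{-2\rho}}$. The quantizer of \cite{BLT} has
$M=\lfloor2^{n\rho}\rfloor$ independent codewords, each uniform on a
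sphere $|\bu|=R_n$, where $R_n\to\sigma r$. Call a codeword
\emph{typical} if the cosine of its angle with $\bS$ is within
$\eta_n$ of $r$. The quantizer's output $\bU^*$ is a uniformly chosen
typical codeword, or $\mathbf{0}$ if there is none. The tolerance is
not specified in \cite{BLT}; we allow any $\eta_n\to0$ with
$\eta_n\ge n^{-1/2}$.

\begin{corollary}[the theorem of \cite{BLT}]\label{cor:BLT}
  Let $0<\rho<C$. If $\eps_n\to0$ slowly enough, then the schemes
  \eqref{eq:enc}--\eqref{eq:est} with this codebook and with $\bU^*$
  in place of $\bU$ are asymptotically optimal.
\end{corollary}

\begin{IEEEproof}
  We use the classical covering estimate (cf.\ \cite{sakrison68}). For
  $n\ge3$, the cosine of the angle between a codeword and a fixed
  direction has density
  \begin{equation}\label{eq:cosine}
    c_n(1-t^2)^{(n-3)/2},\qquad |t|\le1,
  \end{equation}
  with $\frac12\le c_n\le\sqrt n$. Let $\eta=\eta_n\le r$. On
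  $[r-\eta,r-\eta/2]$ we have $1-t^2\ge2^{-2\rho}(1+r\eta/2)$. So,
  given $\bS$, each codeword is typical with probability
  \begin{equation*}
    q\ge\frac\eta4\,2^{-n\rho}(1+r\eta/2)^{n/2}.
  \end{equation*}
  The event $A$ that none is typical thus has probability
  $p_n\le e^{-Mq}\to0$.

  Let $\bU$ be the first codeword on $A$, and $\bU^*$ otherwise. This
  is a rate-$\rho$ quantizer. The cosine of the angle between $\bS$
  and $\bU$ tends to $r$ in probability, and $|\bS|\to\sigma$ in mean
  square. Hence
  \begin{equation*}
    \|\bS-\bU\|^2\to\sigma^2-2\sigma^2r^2+\sigma^2r^2=\Delta,
  \end{equation*}
  that is, $\delta_n\to0$. Apply Theorem~\ref{thm:main} with any
  $\eps_n\to0$ such that $(\delta_n+p_n)/\eps_n\to0$.

  Using $\bU^*$ instead of $\bU$ matters only on $A$, which is
  independent of $(|\bS|,\bZ)$. In either version, $|\bX|^2$ and
  $|\bS-\hS|^2$ are at most a constant times $1+|\bS|^2+|\bZ|^2$. The
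  power and the distortion therefore change by $O(p_n)$, and the
  margin in \eqref{eq:power} absorbs the change in power.
\end{IEEEproof}

We close with two remarks. First, deterministic schemes follow at
once. For each $n$, fix a realization of the codebook whose
nearest-codeword distortion is at most the average, and apply
Theorem~\ref{thm:main} to the resulting quantizers.

Second, although we did not need it, the decoder in
Corollary~\ref{cor:BLT} recovers $\bU^*$ exactly with probability
tending to one, as stated in \cite{BLT}. Indeed, let
$\tau=\sqrt{1-2^{-6\rho}}$. By \eqref{eq:cosine}, the probability that
the cosine between some two codewords exceeds $\tau$ is at most
$M^2\sqrt n\,2^{-3\rho(n-3)}\to0$. Outside this event, $\hU\ne\bU$
implies $|\bU-\hU|^2\ge2R_n^2(1-\tau)$. Since $\|\bU-\hU\|\to0$ and
$p_n\to0$, the claim follows from Markov's inequality.

\section{Conclusion}

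For a memoryless Gaussian source and the average-power limited
Gaussian channel, superimposing coded and uncoded transmission with a
slowly vanishing back-off is asymptotically optimal for every sequence
of quantizers that approaches the distortion-rate bound at a fixed
rate below capacity. The codebook need not be designed for the
channel. The coefficients of \cite{BLT} make the scaled output
resemble the source, so the receiver recovers the codeword, up to a
vanishing mean squared error, by quantizing a second time.

\end{document}
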